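# SKEWNESS DETERMINES NORMAL APPROXIMATION OVER CONVEX SETS FOR SUMS OF SMALL INDEPENDENT VECTORS

Claude

*Autonomous unpublished manuscript*

We ask when a given high-dimensional sum is approximately normal on all convex sets. Consider a standardized sum of independent vectors in $\mathbb R^d$, each of length at most $\varepsilon\le 1/2$. Provided $d^{1/4}\varepsilon\sqrt{\log(1/\varepsilon)}\to0$, we show that the approximation holds if and only if the third moment tensor tends to zero in Hilbert–Schmidt norm. This follows from upper and lower bounds with absolute constants, valid for each individual sum. The lower bound rests on a sharp, dimension-free Poincaré inequality for convexity: in Gaussian space, the squared distance from a function to the convex functions is at most half the mean squared norm of the negative part of its Hessian. Under conditions on the linear predictors, the information matrix, the leverages and the nuisance dimension, we deduce a necessary and sufficient condition for normal approximation of the score vector in a generalized linear model.

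*Keywords and phrases:* Berry–Esseen bound, Convex sets, High-dimensional testing, Optimal transport, Poincaré inequality, Score test.

## 1. Introduction.

Many tests of a linear hypothesis accept when a standardized vector falls in a convex set. Examples include chi-square tests, maximum-type tests, and Bayes tests of a simple hypothesis in an exponential family (Birnbaum, 1955). A normal approximation to the vector $W\in\mathbb R^d$ calibrates all such tests at once when
$$\Delta(W)=\sup_{A}|\Pr(W\in A)-\Pr(Z\in A)|$$
is small. Here $Z$ is standard normal and $A$ ranges over convex Borel sets.

Let $S=\sum_i\xi_i$ be a sum of independent centered vectors with $\operatorname{cov}(S)=I_d$. Bentkus (2003, 2004) proved that $\Delta(S)\le Cd^{1/4}\sum_iE|\xi_i|^3$. Shi, Song, Chen and Li (2019) used this bound to test a growing number of constraints in generalized linear models (GLM). It is the source of their Condition (3.4), and their Remark 3.1 raises the question of whether it can be improved.

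Raič (2019) gave explicit constants, and Fang and Koike (2024) obtained fourth-moment bounds. Recently, Ling (2026) and Zhilova (2026) removed the factor $d^{1/4}$. Zhilova also found the optimal rate for i.i.d. summands with a prescribed moment of the norm. Choudhury and Das (2026a, 2026b) studied admissible growth rates of $d$, for GLM estimators and for sums.

These results are sharp, where they are sharp, in a worst-case sense: some member of a class of distributions attains the bound. They do not say whether the approximation fails for the design at hand. No condition on the lengths $|\xi_i|$ can decide this, as Section 4 shows. In one dimension, two-sided bounds for individual distributions are classical (Hall, 1982). In high dimensions the natural candidate is
$$\kappa=\sum_iE\,\xi_i^{\otimes3}.$$
Its squared Hilbert–Schmidt norm $|\kappa|^2$ is the skewness of $S$ in the sense of Mardia (1970). This norm appears in the upper bounds of Zhilova (2022) for balls.

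The difficulty lies in the converse. Skewness perturbs the normal density by a cubic polynomial, and the set on which a cubic is positive is usually far from convex. One must find, for an arbitrary tensor, a convex set that captures a fixed fraction of the perturbation. Even a logarithmic loss in $d$ would destroy necessity.

This paper has three results. First, we prove a Poincaré inequality for convexity with the optimal constant. It implies that every nonconstant polynomial of degree at most three has correlation at least an absolute constant with some convex set. Second, for $|\xi_i|\le\varepsilon\le1/2$ we prove
$$c\min(1,|\kappa|)-C\sqrt d\,\varepsilon^2\le\Delta(S)\le C|\kappa|+Cd^{1/4}\varepsilon\sqrt{\log(1/\varepsilon)}.$$
The lower bound is the main point. Third, for regression designs with small leverages, we replace the Lyapunov condition by a necessary and sufficient condition on the hat matrix. With comparable leverages and boundedly many nuisance parameters, the criterion covers $o(n^{2/3}/\log^2n)$ constraints.

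Section 2 treats convex approximation in Gaussian space. Section 3 gives the normal approximation results, and Section 4 gives two examples. All proofs are in Section 5.

## 2. Convex approximation in Gaussian space.

### 2.1. *Setup.*

Let $\gamma$ be the standard normal law on $\mathbb R^d$. The symbols $Z,G,G_1,G_2$ denote standard normal vectors, independent of each other and of everything else. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. The norm and inner product of $L^2(\gamma)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, also for vector or matrix valued functions. The $L^q$ norm of a random variable is $\|\cdot\|_q$. The constants $c,C>0$ are absolute unless stated otherwise.

For a symmetric matrix, $B=B_+-B_-$ is the decomposition into positive and negative parts. Let $\mathcal K$ be the closed cone of convex functions in $L^2(\gamma)$, with polar cone
$$\mathcal K^\circ=\{g\in L^2(\gamma):\langle g,\psi\rangle\le0\text{ for all }\psi\in\mathcal K\}.$$
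The Sobolev space $W^{2,2}(\gamma)$ consists of the functions with two weak derivatives in $L^2(\gamma)$.

### 2.2. *A Poincaré inequality for convexity.*

**THEOREM 2.1.** *The following hold in every dimension.*

*(i) For every $f\in W^{2,2}(\gamma)$,*
$$\min_{\psi\in\mathcal K}\|f-\psi\|^2\le\tfrac12\|(\nabla^2f)_-\|^2.\tag{2.1}$$

*(ii) For every $g\in\mathcal K^\circ$ there is a field $M$ of positive semidefinite matrices such that $\|M\|\le\|g\|/\sqrt2$ and $\langle g,f\rangle=-\langle M,\nabla^2f\rangle$ for all $f\in W^{2,2}(\gamma)$.*

REMARK 2.1. The constant is optimal. For $f(z)=z^TBz$, the nearest convex function is $z^TB_+z-\operatorname{tr}B_-$, and both sides of (2.1) equal $2|B_-|^2$.

REMARK 2.2. The closest results we know bound the distance to *monotone* functions by the negative part of the gradient (Khot, Minzer and Safra, 2018; Ferreira Pinto, 2024). Unlike monotonicity, convexity cannot be checked coordinate by coordinate, and our proof uses optimal transport.

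It adapts the variational construction by Santambrogio (2016) of the moment measures of Cordero-Erausquin and Klartag (2015). Fathi (2019) used those measures to build positive semidefinite Stein kernels. The link between convex order and maximal covariance appears in Wiesel and Zhang (2023).

**THEOREM 2.2.** *Let $P$ be a polynomial on $\mathbb R^d$ of degree at most three with $EP(Z)=0$. Then*
$$c\|P\|\le\sup_{A\text{ convex}}\Big|\int_AP\,d\gamma\Big|\le\|P\|.$$

REMARK 2.3. Thus convex sets detect first-order perturbations of the mean, covariance and skewness as well as arbitrary sets do, up to an absolute constant. We do not prove an analogue for degree four or higher.

## 3. Normal approximation over convex sets.

### 3.1. *Sums of independent vectors.*

**THEOREM 3.1.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^d$ with $\sum_i\operatorname{cov}(\xi_i)=I_d$ and $|\xi_i|\le\varepsilon\le1/2$. Put $\lambda=d^{1/4}\varepsilon\sqrt{\log(1/\varepsilon)}$. Then*
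$$c\min(1,|\kappa|)-C\sqrt d\,\varepsilon^2\le\Delta(S)\le C(|\kappa|+\lambda).\tag{3.1}$$

Since $\sqrt d\,\varepsilon^2\le2\lambda^2$, the next statement is immediate.

**COROLLARY 3.1.** *In the setting of Theorem 3.1, $\Delta(S)$ is within absolute constant factors of $\min(1,|\kappa|)$ whenever $\min(1,|\kappa|)\ge C\lambda$. Along any triangular array with $\lambda\to0$,*
$$\Delta(S)\to0\quad\text{if and only if}\quad|\kappa|\to0.$$

REMARK 3.1. The condition $\lambda\to0$ cannot be weakened to $d^{1/4}\varepsilon=O(1)$; see Section 4.2. We do not know whether the logarithm is needed.

### 3.2. *Testing linear hypotheses.*

Let $V$ be a nonrandom $n\times r$ matrix with $V^TV=I_r$, and put $H=VV^T$. Let $e=(e_1,\dots,e_n)^T$ have independent entries with mean zero and variance one. Define
$$B_n=\sum_{i,j}(Ee_i^3)(Ee_j^3)H_{ij}^3.$$
In a homoscedastic linear model, the standardized least squares error for $r$ constraints has the form $V^Te$.

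For a GLM, let $Y_i$ be independent with densities proportional to $\exp\{y\eta_i-b(\eta_i)\}$ with respect to a fixed measure, where $b''>0$. Suppose that $\eta=X_0\alpha+X_1\beta$, up to a known offset. Here $\alpha\in\mathbb R^k$, $\beta\in\mathbb R^r$, and the fixed design $(X_0,X_1)$ has full column rank. We test $H_0:\beta=0$.

Put $\Sigma=\operatorname{diag}\{b''(\eta_i)\}$, and let $P_0$ be the projection onto the column space of $\Sigma^{1/2}X_0$. Set
$$\widetilde X=(I-P_0)\Sigma^{1/2}X_1,\quad\mathcal I=\widetilde X^T\widetilde X,\quad V=\widetilde X\mathcal I^{-1/2},\quad e=\Sigma^{-1/2}\{Y-b'(\eta)\}.$$
Let $\hat\eta$ be the maximum likelihood fit under $H_0$, and let $\widehat{\mathcal I}$ be $\mathcal I$ evaluated at $\hat\eta$. The standardized score vector is
$$\widehat U=\widehat{\mathcal I}^{-1/2}X_1^T\{Y-b'(\hat\eta)\}.$$
The conditions are as follows.

(A1) $\sqrt r\,(\log n)^3\max_iH_{ii}\to0$.

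(A2) The $\eta_i$ lie in a fixed compact subset of the interior of the natural parameter space, and $\mathcal I$ has bounded condition number.

(A3) $\sqrt r\,k(k+r)\ell_0\to0$, where $\ell_0=\max_i(P_0)_{ii}$.

**THEOREM 3.2.** *(i) Assume (A1), and that $\max_iE\exp(|e_i|/K)\le2$ for a fixed $K$. Then $\Delta(V^Te)\to0$ if and only if $B_n\to0$.*

*(ii) In the GLM, assume $H_0$ and (A1)–(A3). Then $\Delta(\widehat U)\to0$ if and only if $B_n\to0$.*

REMARK 3.2. On the true submodel, the hypothesis of Shi et al. (2019) takes this form with $k=s+m-r$ in their notation. Part (ii) applies to their partial penalized score vector under the additional assumption that the constrained penalized estimator equals the oracle fit with probability tending to one. The criterion concerns all convex sets together. A particular test, such as the chi-square test, may remain valid when it fails.

## 4. Examples.

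### 4.1. *Two Poisson designs with equal leverages.*

Let the responses be Poisson with mean one, with the intercept as the only nuisance parameter.

In the first design there are $r+1$ groups of equal size, and $X_1$ is an orthonormal basis of the group contrasts. Then $H_{ij}=r/n$ within groups and $H_{ij}=-1/n$ between groups, so $B_n=r(r-1)/n$. In the second design the rows of $X_1$ are the $2r$ signed coordinate vectors, repeated equally often. Then $B_n=0$.

In both designs the summands have lengths $\sqrt{r/n}\,|e_i|$, so all Lyapunov ratios agree. For $r=o(n^{2/3}/\log^2n)$, Theorem 3.2 shows that normal approximation always holds in the second design. In the first it holds if and only if $r=o(\sqrt n)$.

### 4.2. *The size of the summands.*

Let $S$ have $d=N^2$ independent coordinates, each a normalized sum of $N$ random signs. Then $\kappa=0$, $\varepsilon=N^{-1/2}$ and $d^{1/4}\varepsilon=1$. Also $ES_j^4=3-2/N$ and $\operatorname{var}(S_j^4)\to96$. By Lyapunov's theorem, the convex set $\{z:\sum_jz_j^4\le3d\}$ has limiting probability $\Phi(2/\sqrt{96})$ under $S$ and $1/2$ under $Z$.

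## 5. Technical proofs.

### 5.1. *Proof of Theorem 2.1.*

Let $w$ be a probability density with finite second moment, and write $\|\cdot\|_w$ and $\langle\cdot,\cdot\rangle_w$ for $L^2(w)$. For a law $\nu$ with finite second moment, let $\mathcal C(w,\nu)$ be the maximum of $E(X\cdot X')$ over couplings $X\sim w$, $X'\sim\nu$. By Brenier (1991), the optimal coupling is unique and has the form $X'=T(X)$, with $T$ the gradient of a convex function. Conversely, such a gradient is optimal. We use two further facts.

(F1) Let $R$ be the gradient of a convex function, defined $w$-a.e., with Alexandrov derivative $\nabla R$. The image of $w$ under $R$ is absolutely continuous if and only if $\nabla R$ is positive definite $w$-a.e. Its density at $R(x)$ is then $w(x)/\det\nabla R(x)$. See McCann (1997) and Ambrosio, Gigli and Savaré (2008, Lemma 5.5.3).

(F2) Suppose $X_j\to X\sim w$ in $L^2$, each $X_j$ has a density, and $T_j$ is its Brenier map to $\nu$. Then $T_j(X_j)\to T(X)$ in $L^2$.

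To see (F2), note that every weak limit of $(X,T_j(X_j))$ is an optimal coupling, and so is the law of $(X,T(X))$. Approximating $T$ in $L^2(w)$ by bounded continuous fields gives $E\{T(X)\cdot T_j(X_j)\}\to E|T(X)|^2$. The two vectors have the same law, so (F2) follows.

Write $K(\mu)$ for the relative entropy of $\mu$ with respect to $\gamma$. We say that $w$ has score $\zeta\in L^2(w)$ if $\int\operatorname{div}v\,dw=\langle v,\zeta\rangle_w$ for all smooth compactly supported fields $v$. The next lemma is proved in Section 5.5.

**LEMMA 5.1.** *Suppose $w$ has score $\zeta$ and $K(\mu)<\infty$. Let $T,T'$ be the Brenier maps from $w$ to $\gamma,\mu$. Then*
$$\|T-T'\|_w^2\le K(\mu)+\tfrac12\|T-T'-\zeta\|_w^2.\tag{5.1}$$
*For $f\in C^2$ with bounded Hessian,*
$$-\langle\nabla f(T),\zeta\rangle_w\le\|(\nabla^2f)_-\|\,\|\zeta\|_w.\tag{5.2}$$

We shall show that
$$\langle g,f\rangle\le2^{-1/2}\|g\|\,\|(\nabla^2f)_-\|,\qquad g\in\mathcal K^\circ,\ f\in W^{2,2}(\gamma).\tag{5.3}$$
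By density we may take $f\in C^2$ with bounded Hessian. Note that $g$ is orthogonal to affine functions. Fix $\delta>0$ and a bounded mean-zero $\tilde g$ with $\|g-\tilde g\|\le\delta$. For small $t>0$, the measure $\mu=(1+t\tilde g)\gamma$ is a probability, and $K(\mu)=t^2\|\tilde g\|^2/2+O(t^3)$.

*Step 1: A variational problem.* Put $D(w)=\mathcal C(w,\gamma)-\mathcal C(w,\mu)$, $m(w)=\|x\|_w$ and $a=t^2\delta^2/d$. We minimize
$$D(w)+\int w\log w+\frac a2m(w)^2$$
over densities with finite second moment.

The first term is $O(m)$, and the second is at least $-(d/2)\log(2\pi e\,m^2/d)$. Hence $m$ is bounded along a minimizing sequence. On such sequences, the last two terms are weakly lower semicontinuous.

The functional $\mathcal C(\cdot,\nu)$ is weakly continuous there. Indeed, it is Lipschitz in the Wasserstein distance $W_1$ when $\nu$ has compact support, and $|\mathcal C(w,\nu)-\mathcal C(w,\nu')|\le m(w)W_2(\nu,\nu')$ in general. So a minimizer $w$ exists. Let $T,T'$ be its Brenier maps to $\gamma,\mu$, and put $u=T-T'$.

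*Step 2: The score of the minimizer.* Let $X\sim w$, and let $w_s$ be the law of $X_s=X+sv(X)$, with $v$ smooth and compactly supported. Clearly
$$\mathcal C(w_s,\mu)\ge\mathcal C(w,\mu)+s\langle v,T'\rangle_w.$$
If $T_s$ is the Brenier map from $w_s$ to $\gamma$, then by (F2),
$$\mathcal C(w_s,\gamma)=E\{X_s\cdot T_s(X_s)\}\le\mathcal C(w,\gamma)+s\langle v,T\rangle_w+o(s).$$
The entropy term changes by $-s\int\operatorname{div}v\,dw+o(s)$. Using both signs of $s$, we find that $w$ has score $\zeta=u+ax$. Optimality under dilations gives
$$D(w)+am(w)^2=d.\tag{5.4}$$

Let $\nabla\psi$ be the Brenier map from $\gamma$ to $w$. By the Gaussian Poincaré inequality, $\psi\in\mathcal K$ and $\operatorname{var}\psi(Z)\le m(w)^2$. With $\psi^*$ the Legendre transform,
$$\mathcal C(w,\mu)\le\int\psi\,d\mu+\int\psi^*dw,$$
and equality holds when $\mu$ is replaced by $\gamma$. Since $g\in\mathcal K^\circ$, this gives
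$$D(w)\ge-t\langle\tilde g,\psi\rangle\ge-t\delta\,m(w).$$
Together with (5.4), we obtain
$$\|\zeta-u\|_w=am(w)\le t\delta+\sqrt{ad}=2t\delta.$$

*Step 3: Proof of (5.3).* By (5.1), $\|u\|_w^2\le K(\mu)+2t^2\delta^2$, and so $\|\zeta\|_w\le K(\mu)^{1/2}+4t\delta$. Taylor's formula and (5.2) yield
$$\begin{aligned}t\langle\tilde g,f\rangle&=\int\{f(T')-f(T)\}\,dw=-\langle\nabla f(T),u\rangle_w+O(t^2)\\&\le\|(\nabla^2f)_-\|\{K(\mu)^{1/2}+4t\delta\}+2t\delta\|\nabla f\|+O(t^2).\end{aligned}$$
Divide by $t$, let $t\to0$, and then let $\delta\to0$. This proves (5.3).

*Step 4: Conclusion.* If $\psi$ is the projection of $f$ onto $\mathcal K$, then $g=f-\psi\in\mathcal K^\circ$ and $\langle g,f\rangle=\|g\|^2$. Thus (5.3) gives (i).

For (ii), the linear functional $\nabla^2f\mapsto\langle g,f\rangle$ is well defined. It is dominated by $B\mapsto2^{-1/2}\|g\|\,\|B_-\|$, which is sublinear because $\|B_-\|$ is the distance to a convex cone. By the Hahn–Banach theorem it has a dominated extension $B\mapsto-\langle M,B\rangle$ to all square integrable symmetric fields. Domination gives $\|M\|\le\|g\|/\sqrt2$. It also gives $\langle M,B\rangle\ge0$ whenever $B\succeq0$, so $M\succeq0$. ∎

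### 5.2. *Proof of Theorem 2.2.*

The upper bound is the Cauchy–Schwarz inequality. For the lower bound, take $\|P\|=1$ and put
$$\eta=\sup\{|\langle P,\psi\rangle|:\psi\in\mathcal K,\ \|\psi\|\le1\}.$$
Subscripts in this proof denote Hermite components.

Linear functions are convex, so $\|P_1\|\le\eta$. The component $P_2$ is a difference of two orthogonal centered convex quadratics, so $\|P_2\|\le\sqrt2\,\eta$.

The projection $\psi$ of $P$ onto $\mathcal K$ has norm at most $\eta$. Apply Theorem 2.1(ii) to $g=P-\psi$, obtaining $M\succeq0$ with $\|M\|\le2^{-1/2}$. Testing with $f=z^TM_0z-\operatorname{tr}M_0$ gives
$$\sqrt2\,\|M_0\|\le\|g_2\|\le(1+\sqrt2)\eta.$$
The Hessian of $P_3$ is linear and has norm $\sqrt6\,\|P_3\|$. Testing with $f=P_3$ therefore gives
$$\|P_3\|-\eta\le\sqrt6\,\|M_1\|.$$

Now let $Z'$ be standard normal with correlation $-\rho$ to $Z$, where $0\le\rho\le1$. Since $M\succeq0$,
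$$0\le E\operatorname{tr}\{M(Z)M(Z')\}=\sum_j(-\rho)^j\|M_j\|^2\le\|M_0\|^2-\rho\|M_1\|^2+\rho^2\|M\|^2.$$
If $M\ne0$, take $\rho=\|M_1\|^2/(2\|M\|^2)$. In all cases, $\|M_1\|^2\le2\|M_0\|\,\|M\|\le(1+\sqrt2)\eta$. Hence
$$1-3\eta^2\le\|P_3\|^2\le\big[\eta+\{6(1+\sqrt2)\eta\}^{1/2}\big]^2,$$
which forces $\eta>1/20$.

Choose a convex $\psi$ with $\|\psi\|\le1$ and $|\langle P,\psi\rangle|\ge1/20$. Put $F(u)=\int_{\{\psi\le u\}}P\,d\gamma$, so that $\langle P,\psi\rangle=-\int F(u)\,du$. Hypercontractivity gives $\|P(Z)\|_4\le3^{3/2}$. Since $P$ has mean zero, Hölder's and Chebyshev's inequalities give $|F(u)|\le3^{3/2}|u|^{-3/2}$. Thus, for every $L>0$,
$$1/20\le2L\sup_u|F(u)|+CL^{-1/2}.$$
Take $L$ to be a large absolute constant. The sets $\{\psi\le u\}$ are convex, and the result follows. ∎

### 5.3. *Proof of Theorem 3.1.*

We use two lemmas, proved in Sections 5.6 and 5.7. Total variation distance is denoted by TV.

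**LEMMA 5.2.** *For any random vector $W$ and $0<\sigma\le d^{-1/4}$,*
$$\Delta(W)\le C\{\mathrm{TV}(W+\sigma G,\ Z+\sigma G)+d^{1/4}\sigma\}.$$

For $0<t\le1$, let $a=1+t$ and let $p_t$ be the density of $S_t=S+\sqrt t\,G$. Define
$$q_t(y)=y+a\nabla\log p_t(y),\qquad h_x(y)=\frac{(x\cdot y)^2-a|x|^2}{2a^2},\qquad q_t^0(y)=\sum_iE\{\xi_ih_{\xi_i}(y)\}.$$

**LEMMA 5.3.** *In the setting of Theorem 3.1, $\|q_t^0(S_t)\|_2\le|\kappa|$. For every $\theta>0$ there is $C_\theta$, depending only on $\theta$, such that for $C_\theta\varepsilon^2\log(1/\varepsilon)\le t\le1$,*
$$\|(q_t-q_t^0)(S_t)\|_2\le\theta|\kappa|+C_\theta\sqrt d\,\varepsilon^2.$$

For such $t$, the Gaussian logarithmic Sobolev inequality and Pinsker's inequality give
$$\mathrm{TV}(S_t,\ Z+\sqrt t\,G)\le\|q_t(S_t)\|_2\le(1+\theta)|\kappa|+C_\theta\sqrt d\,\varepsilon^2.\tag{5.5}$$

*Step 1: The upper bound.* Take $\theta=1$ and $\sigma^2=t=C_1\varepsilon^2\log(1/\varepsilon)$. If $d^{1/4}\sigma>1$, the bound is trivial. Otherwise, combine (5.5) with Lemma 5.2.

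*Step 2: The lower bound for small skewness.* Suppose $|\kappa|\le c_0$, where $c_0$ is a small absolute constant chosen below. We may assume $\sqrt d\,\varepsilon^2\le c_0$, since otherwise the left side of (3.1) is negative for large $C$.

Let $W=S_1/\sqrt2$ have density $p$. Then
$$y+\nabla\log p(y)=q_1(\sqrt2y)/\sqrt2,\qquad q_1^0(\sqrt2y)/\sqrt2=\nabla P(y),$$
where
$$P(y)=\frac1{12\sqrt2}\sum_iE\{(\xi_i\cdot y)^3-3|\xi_i|^2\,\xi_i\cdot y\}.$$
This is a Hermite polynomial of degree three with norm $\sqrt3\,|\kappa|/12$. By Theorem 2.2 there is a convex set $A$ with $|\langle1_A,P\rangle|\ge c|\kappa|$.

Put $F_\rho(y)=\Pr(\rho y+\sqrt{1-\rho^2}\,G\in A)$ and $f=\int_0^{1/2}\{F_\rho-\gamma(A)\}\,d\rho/\rho$. Then $|\nabla f|\le1$, the Hessian of $f$ is bounded, and
$$y\cdot\nabla f-\operatorname{tr}\nabla^2f=F_{1/2}-\gamma(A).$$
Integration by parts gives
$$EF_{1/2}(W)-\gamma(A)=E\big[\nabla f(W)\cdot\{W+\nabla\log p(W)\}\big].\tag{5.6}$$

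Conditioning on the Gaussian vectors shows that the left side of (5.6) is at most $\Delta(S)$ in absolute value. By Lemma 5.3, the right side is within $\theta|\kappa|+C_\theta\sqrt d\,\varepsilon^2$ of $E(\nabla f\cdot\nabla P)(W)$. By maximal coupling and the Cauchy–Schwarz inequality, this expectation is within $C|\kappa|\,\mathrm{TV}(W,Z)^{1/2}$ of
$$\langle\nabla f,\nabla P\rangle=\langle F_{1/2},P\rangle=\langle1_A,P\rangle/8.$$

First fix a small $\theta$. Then choose $c_0$ so small that $t=1$ is allowed in Lemma 5.3 and that (5.5) makes $\mathrm{TV}(W,Z)$ sufficiently small. We obtain $\Delta(S)\ge c|\kappa|-C\sqrt d\,\varepsilon^2$.

*Step 3: Large skewness.* If $|\kappa|>c_0$, choose $\rho\in(0,1)$ with $\rho^3|\kappa|=c_0$. Let $R_N$ be independent of $S$, with independent coordinates that are normalized sums of $N\ge\varepsilon^{-2}$ random signs. Step 2 applies to $S'=\rho S+\sqrt{1-\rho^2}\,R_N$, whose third moment tensor is $\rho^3\kappa$. By conditioning, $\Delta(S')\le\Delta(S)+\Delta(R_N)$. Finally, $\Delta(R_N)\to0$ as $N\to\infty$ by Step 1. ∎

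### 5.4. *Proof of Theorem 3.2.*

For a convex set $A\subset\mathbb R^d$, Ball's (1993) perimeter bound gives
$$\gamma\{x:\operatorname{dist}(x,\partial A)\le u\}\le Cd^{1/4}u;\tag{5.7}$$
see also Raič (2019). Inner and outer parallel sets of a convex set are convex. Hence changing a vector in $\mathbb R^r$ by $o_p(r^{-1/4})$ changes $\Delta$ by $o(1)$.

(i) Let $v_i^T$ be the rows of $V$. The sum $V^Te=\sum_iv_ie_i$ has $|\kappa|^2=B_n$. Truncate $e_i$ at a sufficiently large multiple of $K\log n$. This changes $e_i$ with probability $O(n^{-5})$, and changes its first three moments by $O(n^{-5})$.

After restandardization, the sum has changed by $o_p(n^{-1})$ and its third moment tensor by $o(1)$. Theorem 3.1 applies to the new sum with $\varepsilon=C_K(\log n)\max_iH_{ii}^{1/2}$. Since $\max_iH_{ii}\ge1/n$, Condition (A1) gives $\lambda\to0$. Corollary 3.1 proves (i).

(ii) Constants here may depend on (A2), which also implies the tail condition in (i). If $u$ lies in the column space of $X_0$, then $\max_i|u_i|\le C\sqrt{\ell_0}\,|u|$. By (A3), $k\ell_0\to0$.

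So for fixed $L$ and large $n$, a displacement with $|\Sigma^{1/2}u|=L\sqrt k$ changes the log-likelihood by at most $L\sqrt k\,|P_0e|-L^2k/4$. Since $E|P_0e|^2=k$, concavity shows that $\hat\eta$ exists with probability tending to one. It also shows that $u=\hat\eta-\eta$ satisfies
$$|u|=O_p(\sqrt k),\qquad\max_i|u_i|=O_p(\sqrt{k\ell_0}).$$

We have $X_0^T\{Y-b'(\hat\eta)\}=0$ and $V^T\Sigma^{1/2}u=0$. Taylor's formula then gives
$$\mathcal I^{-1/2}X_1^T\{Y-b'(\hat\eta)\}=V^T\Sigma^{-1/2}\{Y-b'(\hat\eta)\}=V^Te+O_p(k\sqrt{\ell_0}).$$

Next, $z^T\mathcal Iz=\min_\alpha|\Sigma^{1/2}(X_1z-X_0\alpha)|^2$. So the quadratic forms of $\widehat{\mathcal I}$ and $\mathcal I$ agree uniformly up to a factor $1+O_p(\sqrt{k\ell_0})$. By the bound on the condition number, $\widehat{\mathcal I}^{-1/2}\mathcal I^{1/2}-I$ has operator norm $O_p(\sqrt{k\ell_0})$. Therefore
$$|\widehat U-V^Te|=O_p\big(\{k(k+r)\ell_0\}^{1/2}\big)=o_p(r^{-1/4}),$$
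and (ii) follows from (i). ∎

### 5.5. *Proof of Lemma 5.1.*

*Step 1.* This step does not need a score. It is a form of the convexity of entropy along generalized geodesics (Ambrosio, Gigli and Savaré, 2008).

Put $M=\nabla T$ and $M'=\nabla T'$. Let $\lambda_j>0$ be the eigenvalues of $\Lambda=M^{-1/2}M'M^{-1/2}$. Let $\mu_s$ be the image of $w$ under $(1-s)T+sT'$. By (F1),
$$0\le K(\mu_s)=s\langle T,T'-T\rangle_w+\frac{s^2}2\|T'-T\|_w^2-\int\sum_j\log\{1+s(\lambda_j-1)\}\,dw.$$
Divide by $s$ and let $s\downarrow0$. Monotone convergence gives $\int\sum_j(\lambda_j-1)\,dw\le\langle T,T'-T\rangle_w$. Substituting this at $s=1$, we get
$$K(\mu)\ge\tfrac12\|T-T'\|_w^2+\int\sum_j(\lambda_j-1-\log\lambda_j)\,dw.\tag{5.8}$$
The last integrand is nonnegative.

*Step 2.* Suppose first that $w$ is a convolution with $N(0,\tau I)$. Then $w$ is smooth and positive, and $\nabla^2\log w\succeq-I/\tau$. We claim that $T\in W^{1,2}_{\rm loc}$ and
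$$\|M\|_w\le\|\zeta\|_w.\tag{5.9}$$
This estimate is due to Kolesnikov (2013), and we include a proof.

For a unit vector $v$, apply (5.8) with $T(\cdot+sv)$ in place of $T'$. The data processing inequality gives
$$\|T(\cdot+sv)-T\|_w^2\le2\int\{\log w(x)-\log w(x+sv)\}\,dw(x).$$
The first-order term on the right vanishes. By Taylor's formula and Fatou's lemma, the right side is at most $s^2\|v\cdot\zeta\|_w^2+o(s^2)$. Summing over an orthonormal basis proves the claim.

Integration by parts with cutoffs now gives
$$\langle\nabla f(T),\zeta\rangle_w=\int\operatorname{tr}\{\nabla^2f(T)M\}\,dw.$$
Since $M\succeq0$ and $T$ carries $w$ to $\gamma$, (5.2) follows from (5.9).

In the same way, $\int\operatorname{tr}M\,dw=\langle T,\zeta\rangle_w$. Also $\int\operatorname{tr}M'\,dw\le\langle T',\zeta\rangle_w$, because the singular part of $\operatorname{div}T'$ is nonnegative. The matrix $(I+M)\Lambda$ has positive eigenvalues, so
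$$\log\det\{(I+M)\Lambda\}\le\operatorname{tr}\Lambda+\operatorname{tr}M'-d.$$
Consequently,
$$\sum_j(\lambda_j-1-\log\lambda_j)\ge\log\det(I+M)-\operatorname{tr}M'\ge\operatorname{tr}(M-M')-\tfrac12|M|^2.$$
By (5.8) and (5.9),
$$K(\mu)\ge\tfrac12\|T-T'\|_w^2+\langle T-T',\zeta\rangle_w-\tfrac12\|\zeta\|_w^2,\tag{5.10}$$
which is (5.1).

*Step 3.* In general, let $X\sim w$ and apply Step 2 to $X_\tau=X+\sqrt\tau\,G$. Its score is $E\{\zeta(X)\mid X_\tau\}$, which has norm at most $\|\zeta\|_w$. In inner products with functions of $X_\tau$, this score may be replaced by $\zeta(X)$. By (F2), both (5.2) and (5.10) pass to the limit $\tau\to0$. ∎

### 5.6. *Proof of Lemma 5.2.*

Put $\delta=\mathrm{TV}(W+\sigma G,Z+\sigma G)+d^{1/4}\sigma$. We use $\sqrt d\,\sigma^2\le d^{1/4}\sigma$, and the bound $\mathrm{TV}(\sqrt aZ,Z)\le C\sqrt d\,|a-1|$ for $a\in[1/3,3]$. Define
$$V=\frac{W+\sigma G_1+\sigma G_2}{1+2\sigma^2},\qquad U_j=\sigma G_j-\sigma^2V.$$
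Then $W=V-U_1-U_2$, and $(V,U_1)$ has the same law as $(V,U_2)$.

The pair $(V,U_2)$ is a function of $(W+\sigma G_1,G_2)$. Its components would be independent if $W$ were standard normal. So it is within $C\delta$ in total variation of a pair $(Z,U)$, where $U$ is centered normal, independent of $Z$, with covariance at most $\sigma^2I$.

Let $A$ be nonempty, closed and convex. For $x\notin A$, let $\nu(x)$ be the unit vector pointing to $x$ from its nearest point in $A$. If $W\in A$ and $V\notin A$, then $\nu(V)\cdot U_j\ge\operatorname{dist}(V,A)/2$ for some $j$. By (5.7),
$$\Pr(W\in A)\le\gamma(A)+C\delta+2\int_{A^c}e^{-\operatorname{dist}(x,A)^2/(8\sigma^2)}\,d\gamma\le\gamma(A)+C\delta.\tag{5.11}$$
Taking closures extends (5.11) to all convex Borel sets.

For the reverse inequality, let $N$ be an independent standard normal variable. On the event $W\notin A$, separate $W$ from $A$ by a hyperplane. This gives
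$$\gamma(A)-C\delta\le\Pr(W+\sigma G\in A)\le\tfrac12\Pr(W\in A)+\tfrac12\Pr\{\operatorname{dist}(W,A)\le\sigma|N|\}.$$
By (5.11) and (5.7), the last probability is at most $\gamma(A)+C\delta$. ∎

### 5.7. *Proof of Lemma 5.3.*

Let $B$ be a symmetric matrix. Expanding in cumulants,
$$\operatorname{var}(S_t^TBS_t)\le2a^2|B|^2+\sum_iE(\xi_i^TB\xi_i)^2\le(2a^2+\varepsilon^2)|B|^2.$$
Summing over the slices of $\kappa$ proves the first assertion.

For the second, we show that $q_t-q_t^0$ is controlled by a contracting recursion along the heat flow. Scores of smoothed sums were used earlier for Wasserstein bounds by Bonis (2020).

We may take $\theta$ small, and it suffices to prove the bound with $C\theta$ in place of $\theta$. Put $s=\varepsilon^2/\theta^2$. All times below lie in $[s,1]$, and all directions $x,x',x_j$ have length at most $\varepsilon$. The constants $C$ do not depend on $\theta$.

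*Step 1: Basic estimates.* Let $\phi_t$ be the $N(0,tI)$ density, and let $p_{i,t}$ be the density of $S_t-\xi_i$. Write $\tau_xf=f(\cdot-x)$ and $\partial_x=x\cdot\nabla$. Put
$$m_t=(y+a\nabla)p_t=q_tp_t,\qquad m_{i,t}=(y+a\nabla)p_{i,t}.$$
These functions, the densities, and their derivatives all satisfy $f_{t+u}=f_t*\phi_u$. We omit $t$ when it is clear.

Fix $i$ and set $[f]_t=(\int f^2/p_{i,t})^{1/2}$. By the Cauchy–Schwarz inequality,
$$[f*k]_{t+u}\le[f]_t\Big(\int k^2/\phi_u\Big)^{1/2}.$$
Thus $[f_t]_t$ is nonincreasing along the heat flow, and
$$[\tau_xf_{t+s}]_{t+s}\le2[f_t]_t,\qquad[Lf_{t+s}]_{t+s}\le2\theta[f_t]_t\tag{5.12}$$
for each of $L=\tau_x-1$, $L=\partial_x$ and $L=\partial_x\partial_{x'}$.

Rosenthal's inequality gives $\|x\cdot(S_t-\xi_i)\|_q\le C_q|x|$. The ratio $\tau_xp_i/p_i$ is bounded in $L^4(p_i)$, as are the ratios $\partial_{x_1}\cdots\partial_{x_j}p_i/p_i$ for $j\le3$. Indeed, they are conditional expectations of the corresponding ratios for $\phi_t$.

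If $f/p_i$ is bounded in $L^4(p_i)$, then
$$[(x\cdot y)f]\le\theta[f]+C\theta^{-2}|x|^3,\qquad[h_xf]\le[f]+C|x|^3.\tag{5.13}$$
These follow from Hölder's inequality and the bounds $|u|\le\theta+|u|^3/\theta^2$ and $|u|\le1+|u|^{3/2}$.

*Step 2: Derivatives of $p_i$.* Fix $t\ge3s$ and put
$$\omega_i(x)=\theta[x\cdot m_{i,t-2s}]_{t-2s}+\theta^{-2}|x|^3.$$
At either time $t-s$ or $t$, with the corresponding value of $a$, define
$$D_j(x_1,\dots,x_j)=\partial_{x_1}\cdots\partial_{x_j}p_i-\frac{\partial_{x_1}\cdots\partial_{x_j}\phi_a}{\phi_a}\,p_i.$$
Differentiating the identity $a\partial_xp_i=x\cdot m_i-(x\cdot y)p_i$ gives
$$\begin{aligned}aD_1(x_1)&=x_1\cdot m_i,\\aD_2(x_1,x_2)&=\partial_{x_2}(x_1\cdot m_i)-(x_1\cdot y)D_1(x_2),\\aD_3(x_1,x_2,x_3)&=\partial_{x_2}\partial_{x_3}(x_1\cdot m_i)-(x_1\cdot y)D_2(x_2,x_3)\\&\quad-(x_1\cdot x_2)D_1(x_3)-(x_1\cdot x_3)D_1(x_2).\end{aligned}$$
By (5.12), (5.13) and $\varepsilon^2\le\theta$, both $[D_2]$ and $[D_3]$ are at most $C\sum_j\omega_i(x_j)$. The Gaussian term in $D_3$ has norm at most $C|x_1||x_2||x_3|$. So the same bound holds for $[\partial_{x_1}\partial_{x_2}\partial_{x_3}p_i]$.

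At time $t$, put $R_x=(\tau_x-1+\partial_x)p_i$. Taylor's formula gives
$$R_x=\int_0^1(1-u)\tau_{ux}\partial_x^2p_i\,du=\tfrac12\partial_x^2p_i-\tfrac12\int_0^1(1-u)^2\tau_{ux}\partial_x^3p_i\,du.$$
Since $h_x=\partial_x^2\phi_a/(2\phi_a)$, the preceding bounds and (5.12) give
$$[R_x-h_xp_i]\le C\omega_i(x),\qquad[\partial_xR_{x'}]+[h_xR_{x'}]\le C\{\omega_i(x)+\omega_i(x')\}.\tag{5.14}$$
For the last term, write $R_{x'}=(R_{x'}-h_{x'}p_i)+h_{x'}p_i$ and use (5.13).

*Step 3: The score identity.* We have $yp=\sum_iE(\xi_i\tau_{\xi_i}p_i)-t\nabla p$. Using $E\xi_i=0$ and $\sum_iE\xi_i\xi_i^T=I$, we obtain
$$m-q^0p=\sum_iE\{\xi_ir_i(\xi_i)\},\qquad r_i(x)=\tau_xp_i-p_i+\partial_xp-h_xp.$$
Because $p-p_i=ER_{\xi_i}$,
$$r_i(x)=R_x-h_xp_i+(\partial_x-h_x)ER_{\xi_i}.$$
By the Cauchy–Schwarz inequality, $|\sum_iE\{\xi_ir_i(\xi_i)\}|^2\le\sum_iEr_i(\xi_i)^2$ pointwise. Jensen's inequality gives $p\ge e^{-\varepsilon^2/(2t)}p_i\ge p_i/2$.

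Define the nonincreasing function
$$\mathcal E(t)=\Big(\sum_iE[\xi_i\cdot m_{i,t}]_t^2\Big)^{1/2}.$$
Then (5.14) and $\sum_iE|\xi_i|^6\le d\varepsilon^4$ give
$$\|(q_t-q_t^0)(S_t)\|_2\le C\theta\,\mathcal E(t-2s)+C\theta^{-2}\sqrt d\,\varepsilon^2.\tag{5.15}$$

*Step 4: Closing the recursion.* From $p=E\tau_{\xi_i}p_i$ we get
$$m_i=m-E(\tau_{\xi_i}-1)m_i-E\{\xi_i(\tau_{\xi_i}-1)p_i\}.$$
Take the inner product with $x$, and bound each term in the norm $[\cdot]_{t+s}$.

For the first term, write $x\cdot m_t=E\tau_{\xi_i}\{x\cdot q_t(\cdot+\xi_i)\,p_{i,t}\}$. By (5.12) and Jensen's inequality, its contribution is at most $2\|x\cdot q_t(S_t)\|_2$. The second term contributes at most $2\theta[x\cdot m_{i,t}]_t$. The third contributes at most
$$2|x|\varepsilon\,E[\partial_{\xi_i}p_{i,t}]_t\le2|x|\varepsilon\{E[\xi_i\cdot m_{i,t}]_t+C\varepsilon\}.$$

Let $x$ be an independent copy of $\xi_i$, and take the root of the summed mean squares. This gives
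$$\mathcal E(t+s)\le2\|q_t(S_t)\|_2+C\theta\,\mathcal E(t)+C\sqrt d\,\varepsilon^2.$$
Combine this with (5.15) and the first assertion of the lemma. For small $\theta$ and $s\le u\le1-3s$,
$$\mathcal E(u+3s)\le\tfrac12\mathcal E(u)+2|\kappa|+C\theta^{-2}\sqrt d\,\varepsilon^2.$$

Since $[\partial_xp_{i,s}]_s\le|x|/\sqrt s$, we have $\mathcal E(s)\le C\sqrt d/\varepsilon$. Iterate $j=\lceil3\log_2(1/\varepsilon)\rceil$ times. For $3(j+1)s\le t\le1$ we obtain
$$\mathcal E(t-2s)\le4|\kappa|+C\theta^{-2}\sqrt d\,\varepsilon^2.$$
Substitution in (5.15) proves the lemma. ∎
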